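# Causal Independence Without an Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman and Breese (1994) distinguished interactions that decompose into a chain under every ordering of the causes from interactions for which one set of functions serves all orderings. We study the cost of passing from the first class to the second when the intermediate nodes are hidden variables. Suppose that each of the $n!$ orderings has its own chain with $w$ states. We show that a single chain with at most $w^{3.17}$ states is exact under all orderings, provided that its potentials may be negative. The bound depends neither on the number of causes nor on their numbers of states. If the potentials must be probabilities, then the cost is exponential. Every function with deterministic $w$-state chains in all orderings is computed by a commutative and associative operation on at most $32^w$ values, and $2^{\Omega(w)}$ states can be necessary even when randomness and an error of $1/3$ are allowed. The signed chain can be constructed in randomized polynomial time from the chain for any one ordering.

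## 1 Introduction

The conditional probability table of a node in a belief network grows exponentially with the number of its parents. A standard remedy replaces the node with a chain that absorbs the causes one at a time. The best order for the chain depends on the rest of the network, so it is useful when the interaction decomposes in every order.

Heckerman and Breese (1994) described two ways in which this can happen. In their class 4, every ordering has a decomposition, whose functions may change with the ordering. In their class 5, the functions are the same for all orderings. They observed that the interactions useful in practice, such as the noisy-or and the noisy-adder, lie in class 5. Later work, such as that of Zhang and Poole (1996), builds a commutative and associative operation into the definition of causal independence. This leaves a basic question. Does decomposability in every order force a single mechanism of comparable size that works in every order?

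The same hypothesis has been studied in complexity theory. Szegedy (1993) proved that Boolean functions with bounded communication complexity under every partition of the inputs are computed by programs over a finite commutative monoid. In algebraic complexity, chains are called read-once oblivious algebraic branching programs. Programs of small width in every order are studied by Forbes et al. (2014), and are compared with programs whose matrices commute by Ramya and Tengse (2022). Bhargava and Tengse (2024) construct commuting matrices whose size is polynomial in the degree and in the dimension of the space of all partial derivatives. That dimension can be $2^n$ even when every ordering has a chain with one state.

In this paper, we show that the answer depends on whether cancellation is allowed. Negative potentials are a familiar device in exact inference [Heckerman, 1989; Díez and Galán, 2003; Savicky and Vomlel, 2007]. Our main result is that, with such potentials, the two classes coincide up to a fixed polynomial (Theorem 1). To our knowledge, no polynomial bound was known, even one allowed to depend on $n$.

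With probabilities, the classes are exponentially far apart. For deterministic interactions, we show that the worst-case cost is $2^{\Theta(w)}$ (Theorems 2 and 3), which gives a form of Szegedy's theorem that is tight up to the constant in the exponent. We close with consequences for assessment and inference.

## 2 Ordered and Uniform Chains

Let cause $c_i$ take values in a finite set $\Sigma_i$ that contains a state $0$. Let $\sigma$ be an ordering of the causes. A *chain with $s$ states* for $\sigma$ consists of a column vector $v$, matrices $M_i(a)$ for $a\in\Sigma_i$, and a row vector $u_e$ for each state of the effect $e$, all of dimension $s$, such that

$$p(e\mid c_1,\ldots,c_n)=u_e\,M_{\sigma n}(c_{\sigma n})\cdots M_{\sigma 1}(c_{\sigma 1})\,v. \tag{1}$$

We consider three kinds of chain.

- In a *signed* chain, the entries are arbitrary real numbers.
- In a *probabilistic* chain, the vector $v$, each column of each $M_i(a)$, and each list $(u_e(q))_e$ for a state $q$ are probability distributions.
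- In a *deterministic* chain, all of these distributions are point masses.

A chain is *uniform* if the same $v$, $M_i(a)$, and $u_e$ satisfy Equation 1 for every $\sigma$. When a uniform chain absorbs a cause, it is not told which other causes have been absorbed.

In the atemporal model of Heckerman and Breese, a deterministic function $f$ combines independent noisy contributions of the causes. Our results on deterministic chains apply to $f$. The noise is then incorporated by averaging the matrices of each contribution.

We let the intermediate nodes be arbitrary hidden variables. If each one is instead required to be the effect itself, with the unread causes held at their distinguished states, then uniformity is immediate: the table used for $c_i$ when it comes last works in every position. The savings in inference do not depend on that requirement, however, and it excludes simple interactions. One is "exactly two causes are on," which Heckerman and Breese give as a nondecomposable function, and which has a chain with four hidden states.

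With hidden states, chains can depend heavily on the ordering. For example, $p(e=1\mid c)=\frac1n\sum_i c_i$ has a two-state chain for every $\sigma$. Its $k$th node copies $c_{\sigma k}$ with probability $1/k$, and otherwise copies the preceding node.

It is convenient to treat $e$ as one more variable, and to regard $p(e\mid c)$ as a function $T$ of all the variables. For a set $Z$ of variables, form the matrix of values of $T$ whose rows are indexed by the instances of $Z$ and whose columns are indexed by the instances of the complement $\bar Z$. Let $r(Z)$ be its rank. If every ordering has a chain with $w$ states, then

$$r(Z)\le w\quad\text{for every } Z. \tag{2}$$

Indeed, $r(Z)=r(\bar Z)$, so we may assume that $e\notin Z$. The matrix then factors through the state space of a chain that reads $Z$ first. Conversely, Inequality 2 gives a signed chain with $w$ states for each ordering separately [Nisan, 1991].

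## 3 A Uniform Representation with Signed Potentials

Inequality 2 provides a different state space for each of exponentially many sets $Z$. In this section, we replace them all with one small space. Throughout, $\theta=\log_2 3$.

**Theorem 1** *If $r(Z)\le w$ for every $Z$, then the interaction has a uniform signed chain with at most $w^{2\theta}\le w^{3.17}$ states. In particular, this holds if every ordering has a signed, probabilistic, or deterministic chain with $w$ states.*

The construction takes the distinguished state of each variable to be a generic mixture of its states, and sets aside a random half of the variables as a scratch area. It rewrites what has been read as a combination of inputs that depart from the distinguished states in few places. A variable that has been read and then rewritten to its distinguished state is stored exactly as an unread variable is. Hence the chain need not know which variables it has read.

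We number all the variables, including $e$, from $1$ to $n$. We let $T\neq0$ take values in any field $F$, because we need this generality in Section 4. Introduce an indeterminate $z_{ia}$ for each $i$ and each nonzero $a\in\Sigma_i$, and let $K$ be the field of rational functions in these indeterminates.

An *input* to a set $Z$ is an element of $\bigotimes_{i\in Z}K^{\Sigma_i}$, that is, a formal linear combination of instances of $Z$. We extend $T$ linearly to inputs. The *row* of an input $g$ to $Z$ is the function $T(g\otimes\cdot)$ on the instances of $\bar Z$. We write $g\equiv g'$ when two inputs to $Z$ have the same row. For every input $h$ to a set disjoint from $Z$,

$$g\equiv g'\quad\Longrightarrow\quad g\otimes h\equiv g'\otimes h. \tag{3}$$

Write $[a]$ for the basis vector of state $a$. For variable $i$, define

$$x_{ia}=[a]-[0]\quad(a\ne0),\qquad \ell_i=[0]+\sum_{a\neq0}z_{ia}x_{ia}.$$

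The vector $\ell_i$ is our distinguished state. Every actual state can be written as

$$[a]=\ell_i+\sum_{a'\ne0}(\delta_{aa'}-z_{ia'})\,x_{ia'}. \tag{4}$$

A *monomial* $m$ is a product of symbols $x_{ia}$ with distinct indices $i$. These indices form its support, $\operatorname{supp}m$. The empty product is $1$. For $Z\supseteq\operatorname{supp}m$, let $m_Z$ be the input to $Z$ that has the factors of $m$ on the support and $\ell_i$ elsewhere. We extend this notation linearly. The inputs $m_Z$ form a basis of all inputs to $Z$.

Order the monomials first by degree and then lexicographically. Let $N_Z$ be the set of monomials $m$ supported in $Z$ such that the row of $m_Z$ is not a $K$-linear combination of the rows of smaller monomials supported in $Z$. The members of $N_Z$ give a basis of the rows, so $|N_Z|=r(Z)$.

Part (b) of the next lemma is a known property of generic shifts. It appears as rank concentration in Agrawal et al. (2013) and Forbes et al. (2014), and as the existence of cone-closed bases in Forbes et al. (2018). We include a short proof.

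**Lemma 1** *(a) If $m\in N_Z$ and $\operatorname{supp}m\subseteq Y\subseteq Z$, then $m\in N_Y$.*

*(b) Every divisor of a member of $N_Z$ belongs to $N_Z$.*

*(c) The matrix with entries $T(b_Z\otimes b'_{\bar Z})$, for $b\in N_Z$ and $b'\in N_{\bar Z}$, is invertible.*

**Proof:** For (a), a dependence of $m$ on smaller monomials over $Y$ extends to $Z$ by Implication 3.

For (b), suppose that $m$ is supported in $Z$ and $m\notin N_Z$, so that

$$T(m_Z\otimes\cdot)=\sum_{b<m}\alpha_b\,T(b_Z\otimes\cdot),\qquad\alpha_b\in K.$$

Let $i\in Z\setminus\operatorname{supp}m$, and differentiate with respect to $z_{ia}$. The derivative of the row of a monomial $b$ is the row of $bx_{ia}$ if $i\notin\operatorname{supp}b$, and is zero otherwise. Thus the row of $mx_{ia}$ is a combination of rows of monomials $b$ and $bx_{ia}$ with $b<m$. All of these are smaller than $mx_{ia}$, so $mx_{ia}\notin N_Z$.

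For (c), $T$ induces a nondegenerate pairing between the inputs to $Z$ and the inputs to $\bar Z$, each taken modulo $\equiv$. The sets $N_Z$ and $N_{\bar Z}$ are bases of these two quotients. $\square$

For a scratch area $A$, the states of our chain will be the monomials in

$$B_A=\{m:\ m\in N_{A\cup\operatorname{supp}m}\}.$$

These are the monomials that cannot be simplified using only their own variables and those of $A$. Note that $N_A\subseteq B_A$.

**Lemma 2** *If $A$ is a uniformly random set of variables, then the expected size of $B_A$ is at most $w^\theta$.*

**Proof:** Whether $m\in B_A$ depends only on $A\setminus\operatorname{supp}m$. Therefore

$$\Pr(m\in B_A)=\Pr(m\in N_A\mid\operatorname{supp}m\subseteq A)=2^{\deg m}\Pr(m\in N_A).$$

Summing over $m$ shows that the expected size of $B_A$ equals the expectation of $\sum_{m\in N_A}2^{\deg m}$. By Lemma 1(b), it suffices to prove the elementary inequality

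$$\sum_{m\in N}2^{\deg m}\le|N|^\theta$$

for every set $N$ of monomials that is closed under divisors.

We use induction on $|N|$. The inequality is clear if $N\subseteq\{1\}$. Otherwise, choose a symbol $x$ that occurs in $N$, and write $N=N_0\cup xN_1$, where $x$ does not occur in $N_0$ or $N_1$. Both sets are closed under divisors, and $\emptyset\ne N_1\subseteq N_0$. By induction, the sum is at most $|N_0|^\theta+2|N_1|^\theta$. Put $t=|N_0|/|N_1|\ge1$. Convexity gives $(t+1)^\theta-t^\theta\ge2^\theta-1=2$. Hence the sum is at most $(|N_0|+|N_1|)^\theta$. $\square$

The next lemma reads the variables outside $A$ in any order.

**Lemma 3** *Let $U=\bar A$. On the $K$-space with basis $B_A$, there are matrices $M_i(a)$ for $i\in U$, and a row vector $u$, such that*

$$u\Big(\prod_{i\in U}M_i(c_i)\Big)b=T(b_A\otimes c_U)$$

*for every $b\in N_A$, every instance $c_U$, and every order of the factors.*

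**Proof:** Given a monomial $m$, put $Z=A\cup\operatorname{supp}m$. Let $\operatorname{red}(m)$ be the combination of members of $N_Z$ for which $\operatorname{red}(m)_Z\equiv m_Z$. These members belong to $B_A$ by Lemma 1(a). By Implication 3, the equivalence also holds over every superset of $Z$.

For $i\in U$ and $m\in B_A$, let $X_{ia}m=\operatorname{red}(mx_{ia})$ if $i\notin\operatorname{supp}m$, and let $X_{ia}m=0$ otherwise. Following Equation 4, define

$$M_i(a)=I+\sum_{a'\neq0}(\delta_{aa'}-z_{ia'})X_{ia'}.$$

Start from $b$, and apply the matrices of a set $S\subseteq U$ in any order. We claim that the resulting vector $p$ involves only monomials supported in $A\cup S$, and that

$$p_{A\cup S}\equiv b_A\otimes c_S. \tag{5}$$

The claim holds when $S$ is empty. Suppose that it holds for $S$, and let $i\in U\setminus S$. No monomial of $p$ involves $i$. Therefore $X_{ia}p$ involves only monomials supported in $A\cup S\cup\{i\}$, and

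$$p_{A\cup S\cup\{i\}}=p_{A\cup S}\otimes\ell_i,\qquad (X_{ia}p)_{A\cup S\cup\{i\}}\equiv p_{A\cup S}\otimes x_{ia}.$$

Equation 4 now gives $(M_i(c_i)p)_{A\cup S\cup\{i\}}\equiv p_{A\cup S}\otimes[c_i]$. The claim for $S\cup\{i\}$ follows from Implication 3.

Finally, define $u(m)=T(m_{A\cup U})$, and take $S=U$ in Equation 5. $\square$

It remains to let each half of the variables serve as the scratch area of the other.

**Proof of Theorem 1:** Take $F=\mathbb R$. The complement of a uniformly random set is uniformly random. By Lemma 2, there is therefore a set $A$, with complement $U$, such that $|B_A|+|B_U|\le2w^\theta$. It follows that $|B_A|\,|B_U|\le w^{2\theta}$.

Let $\Gamma$ be the invertible matrix of Lemma 1(c) for $Z=A$. Given an instance $c$, let $\alpha$ and $\beta$ be the coordinates of the rows of $c_A$ and $c_U$ in the bases $N_A$ and $N_U$. Then $T(c)=\alpha^{\top}\Gamma\beta=(\alpha^\top\Gamma)\Gamma^{-1}(\Gamma\beta)$. That is,

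$$T(c)=\sum_{b\in N_A}\sum_{b'\in N_U}T(c_A\otimes b'_U)\,(\Gamma^{-1})_{b'b}\,T(b_A\otimes c_U). \tag{6}$$

Apply Lemma 3 to $A$ and to $U$, and take the tensor product of the two state spaces. A variable in $U$ acts by its matrix on the first factor. A variable in $A$ acts by its matrix on the second factor. Take the tensor product of the two row vectors, and start from

$$v=\sum_{b,b'}(\Gamma^{-1})_{b'b}\;b\otimes b'.$$

Matrices acting on different factors commute. Lemma 3 and Equation 6 thus show that the result is $T(c)$ in every order.

We now have finitely many identities between rational functions of the $z_{ia}$. Substitute real numbers at which no denominator vanishes. The identities persist, and their right-hand sides $T(c)$ are unchanged. To recover Equation 1, read $e$ last and absorb its matrix into the row vector. $\square$

The same proof works over any infinite field. It does not make the matrices commute: the hidden vector may depend on the order, although the output does not.

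## 4 Uniform Representations with Probabilities

The rewriting in Section 3 uses negative coefficients. We now determine the cost of using probabilities alone, for deterministic interactions.

### 4.1 A Commutative and Associative Combination

We first give an upper bound for the most restrictive kind of uniform model. A *commutative monoid* is a set with a commutative and associative operation that has an identity element.

**Theorem 2** *Suppose that a function $f$ has a deterministic chain with $w$ states for every ordering. Then there are a commutative monoid $Q$ with at most $32^w$ elements, maps $\gamma_i:\Sigma_i\to Q$, and a function $\psi$ on $Q$ such that*

$$f(c)=\psi\big(\gamma_1(c_1)\cdots\gamma_n(c_n)\big).$$

The proof isolates $O(w)$ exceptional variables, in the spirit of Draisma and Kuttler (2014, Section 4). It obtains commuting matrices for the others by the flat-extension argument of Curto and Fialkow (1996). We also use the Noether–Deuring theorem [Curtis and Reiner, 1962, §29]: two finite-dimensional modules over a finite-dimensional algebra are isomorphic if they become isomorphic after an extension of the ground field.

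**Proof:** Let $F$ be the field with two elements, and let $T(c,e)$ indicate whether $f(c)=e$. Inequality 2 holds over $F$. It suffices to represent $T$ by a monoid product, because the product over the causes then determines $T(c,e)$ for every $e$.

For each set $S$, let $H_S$ be the space of inputs to $S$ with coefficients in $F$, modulo $\equiv$. It has dimension $r(S)$.

*Commuting matrices.* Let $r\le w$ be the largest value of $r(Z)$, and fix a set $Z$ that attains it. Let $A$ and $A'$ be the sets of variables that occur in $N_Z$ and $N_{\bar Z}$, respectively. By Lemma 1(b), each has at most $r-1$ elements. By Lemma 1(a) and the maximality of $r$, we have $N_A=N_Z$ and $N_{A'}=N_{\bar Z}$.

Let $U$ be the set of remaining variables. For an input $g$ to a set $S\subseteq U$, define the $r\times r$ matrix

$$G(g)_{b'b}=T(b_A\otimes g\otimes 1_{U\setminus S}\otimes b'_{A'}),\qquad b\in N_A,\ b'\in N_{A'}.$$

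The matrix $G_0=G(1_U)$ is invertible by Lemma 1(c). Put $Y(g)=G_0^{-1}G(g)$.

Let $g$ and $g'$ be inputs to disjoint subsets $S$ and $S'$ of $U$. The matrix

$$\begin{pmatrix}G_0&G(g)\\ G(g')&G(g\otimes g')\end{pmatrix}$$

pairs inputs to $A\cup S$ with inputs to its complement, so it has rank at most $r$. Its Schur complement therefore vanishes. Exchanging the roles of $g$ and $g'$ as well, we obtain

$$Y(g\otimes g')=Y(g')Y(g)=Y(g)Y(g'). \tag{7}$$

If $g\equiv0$, then $Y(g)=0$. Conversely, if $Y(g)=0$, then $G(g\otimes g')=0$ for every input $g'$ to $U\setminus S$. Because $N_A$ and $N_{A'}$ span the rows of $A$ and $A'$, it follows that $g\equiv0$. Hence $Y$ identifies $H_S\otimes K$ with a space $\mathcal A_S$ of matrices, of dimension at most $r$. These spaces contain $I$ and increase with $S$, because $Y(\ell_i)=I$.

Start with $V=U$. As long as some $i\in V$ satisfies $\mathcal A_{V\setminus\{i\}}\neq\mathcal A_V$, delete it from $V$. At most $r-1$ deletions occur. Put $\mathcal A=\mathcal A_V$ for the final set $V$, and write $Y_i(a)$ for the matrix of state $a$ of variable $i$.

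For $i\in V$, we have $\mathcal A=\mathcal A_{V\setminus\{i\}}$. By Equation 7, each $Y_i(a)$ therefore commutes with $\mathcal A$ and multiplies $\mathcal A$ into itself. Thus $\mathcal A$ is a commutative algebra generated by these matrices.

*Returning to the finite field.* For $i\in V$, let $\mu_{ia}:H_{V\setminus\{i\}}\to H_V$ be the map that appends state $a$ of variable $i$. Let $C$ be the $F$-algebra of tuples $(\phi,(\phi_i)_{i\in V})$ of endomorphisms of $H_V$ and the $H_{V\setminus\{i\}}$ that satisfy

$$\phi\,\mu_{ia}=\mu_{ia}\,\phi_i\quad\text{for all } i \text{ and } a.$$

These equations are linear, so $C\otimes K$ is their solution space over $K$. Over $K$, all the spaces are identified with $\mathcal A$, and $\mu_{ia}$ is multiplication by $Y_i(a)$. Taking the combination of states that forms $\ell_i$ gives $\phi_i=\phi$. The equations then say that $\phi$ commutes with multiplication by $\mathcal A$, so $\phi$ is itself multiplication by an element of $\mathcal A$.

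Hence $C\otimes K=\mathcal A$, and $C$ is commutative with at most $2^r$ elements. By the Noether–Deuring theorem, $H_V$ and each $H_{V\setminus\{i\}}$ are isomorphic to $C$ as $C$-modules. Fix such isomorphisms. Then $\mu_{ia}$ becomes multiplication by an element $\kappa_i(a)\in C$.

Two identifications of an $\mathcal A$-module with $\mathcal A$ differ by a unit. Thus $\kappa_i(a)=\eta_iY_i(a)$ for a unit $\eta_i$ that does not depend on $a$. Consequently, the element $\prod_{i\in V}\kappa_i(c_i)$ of $C$ determines $Y(c_V)$, and so determines the row of $c_V$.

*The exceptional variables.* The set $D=\bar V$ has at most $3(r-1)$ elements. Let $Q_1$ consist of an absorbing element and all pairs $(S,h)$ with $S\subseteq D$ and $h\in H_S$. Define $(S,h)(S',h')$ to be $(S\cup S',h\otimes h')$ if $S$ and $S'$ are disjoint, and to be the absorbing element otherwise. By Implication 3, this is a well-defined commutative monoid. It has at most $2^{4r}$ elements. The product of the pairs $(\{i\},[c_i])$ over $i\in D$ records the row of $c_D$.

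The rows of $c_D$ and $c_V$ together determine $T(c)$. We may therefore take $Q=Q_1\times C$, with $C$ under multiplication. This monoid has at most $2^{5r}$ elements. $\square$

### 4.2 Exponential Lower Bounds

We say that a probabilistic chain *uniformly approximates* a Boolean function $f$ if, for every instance $c$ and every ordering, it outputs $f(c)$ with probability at least $2/3$. The monoid of Theorem 2 is a special case.

Part (a) below shows that the exponent in Theorem 2 has the right order. It uses a very large number of causes. Part (b) shows that the gap remains exponential in a power of $n$ when $w$ is about $n$.

**Theorem 3** *(a) For every $w\ge3$, there is a Boolean function with a deterministic $w$-state chain for every ordering, such that every uniform approximation has at least $2^{(w-2)/35}$ states.*

*(b) For every sufficiently large $k$, there is an explicit Boolean function of $n=2k^3$ binary causes with a deterministic $(n+k+2)$-state chain for every ordering, such that every uniform approximation has more than $2^{k/400}$ states.*

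Both arguments encode information in the choice of which causes are read first. The entropy estimates are the usual ones for random access codes [Ambainis et al., 2002] and for indexing with a known prefix [Miltersen et al., 1998]. We write $h$ for the binary entropy function.

**Proof of (a):** Take $k=w-2$ groups of $N$ binary causes, where $N$ is chosen below. Let $f=1$ when one group is entirely on and all other causes are off.

For a fixed ordering, use the states "nothing on," "failed," and one state for each group. When the first cause that is on appears, the chain moves to the state of its group if no cause of that group came earlier, and fails otherwise. Afterward, it checks each cause against the chosen group.

Now consider a uniform approximation with $s\le2^k$ states. Measure matrices in the $\ell_1$ operator norm, in which stochastic matrices have norm $1$. In one group, let $P_t(a)$ be the product of the matrices of the first $t$ causes, all in state $a$. By compactness, we can choose $N$, depending only on $k$, so that there are always $t<t'$ with

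$$\|P_t(a)-P_{t'}(a)\|\le\frac1{15k}\quad\text{for } a=0,1.$$

In group $j$, let $D_j$ be the corresponding block of causes $t+1,\ldots,t'$.

Given $y\in\{0,1\}^k$ and an index $J$, proceed in two phases. First read the blocks $D_j$ with $y_j=0$, with all their causes off. Then read the remaining causes group by group in their natural order, on in group $J$ and off elsewhere. The value of $f$ is $y_J$.

The matrix of the second phase is within $1/15$ of the matrix obtained by omitting no block, and the latter depends only on $J$. From the state $q$ after the first phase, we can therefore recover any chosen bit $y_J$ with probability at least $2/3-1/15=0.6$. For uniformly random $y$, Fano's inequality gives

$$\log_2s\ge I(y;q)\ge\sum_J I(y_J;q)\ge k\,(1-h(0.6))>k/35.\qquad\square$$

**Proof of (b):** Put $L=k^2$. Group $j\in\{1,\ldots,k\}$ consists of the causes $(j,t,\beta)$ with $1\le t\le L$ and $\beta\in\{0,1\}$, ranked lexicographically. If exactly one group contains a cause that is on, and that group also contains a cause that is off, let $f$ be the label $\beta$ of its lowest-ranked cause that is off. Otherwise let $f=0$.

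For a fixed ordering, use the states "nothing on," "two groups on," and the pairs consisting of a group and its lowest-ranked off cause so far, if any. When the first on cause appears, all earlier causes were off, and the ordering tells which causes they were. The chain has $2+k(2L+1)=n+k+2$ states.

Suppose that a uniform approximation has $s\le2^{k/400}$ states. Choose strings $y_j\in\{0,1\}^L$ and indices $\tau_j\in\{1,\ldots,L\}$ independently and uniformly. For each $J\in\{1,\ldots,k\}$, consider the following run, in which each phase reads its causes in lexicographic order.

1. Read the causes $(j,t,y_{jt})$ with $t\ge\tau_j$, all off.
2. Read all the causes $(j,t,1-y_{jt})$, on if $j=J$ and off otherwise.
3. Read the causes $(j,t,y_{jt})$ with $t<\tau_j$, on if $j=J$ and off otherwise.

Every cause is read once, and the value of $f$ is $y_{J\tau_J}$.

Because each cause is read once, we may sample in advance the initial state, every transition, and the output of every state. By averaging, we can fix these choices so that the resulting deterministic chain is correct with probability at least $2/3$ over $y$, $\tau$, and a uniformly random $J$. Let $R(y,\tau)$ be the number of indices $J$ for which it is correct. Then

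$$\Pr(R\ge0.6k)\ge1/6. \tag{8}$$

For a state $q$, let $R_q(y,\tau)$ be the number of correct answers when phases 2 and 3 are started from $q$. Phase 1 does not depend on $J$, so $R\le\max_qR_q$.

Fix $q$. For each $J$, record the state after each group in phase 2. This record depends only on $y$, and takes at most $s^{k^2}$ values. Prescribing the record places a separate condition on each $y_j$. Hence the strings with a given record form a product set $E_1\times\cdots\times E_k$.

Put $d_j=L-\log_2|E_j|$. The records with $\sum_jd_j>kL/200$ have total probability at most

$$s^{k^2}2^{-kL/200}\le2^{-k^3/400}.$$

Condition on any other record. The pairs $(y_j,\tau_j)$ remain independent. Let $\Omega_j$ consist of $\tau_j$ and the bits of $y_j$ before position $\tau_j$. All $k$ answers are functions of $\Omega=(\Omega_1,\ldots,\Omega_k)$.

Given $\Omega$, the bits $y_{j\tau_j}$ are independent. The $j$th takes its likelier value with a probability $p_j$ that depends only on $\Omega_j$. By the chain rule for entropy, $\mathrm E\,h(p_j)=1-d_j/L$. Since $1-h(p)\ge2(p-\frac12)^2$, the means $\pi_j=\mathrm E\,p_j$ satisfy

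$$\frac1k\sum_j\pi_j\le\frac12+\sqrt{\frac{\sum_jd_j}{2kL}}\le0.55.$$

Let $\lambda\geq0$. We condition on $\Omega$, use the independence of the $\Omega_j$, and apply Hoeffding's lemma to get

$$\mathrm E\,\exp(\lambda R_q)\le\prod_j\big(1+(\exp\lambda-1)\,\pi_j\big)\le\exp\big(0.55\lambda k+\lambda^2k/8\big).$$

With $\lambda=0.2$, Markov's inequality bounds the conditional probability that $R_q\ge0.6k$ by $\exp(-k/200)$. Summing over $q$, we obtain

$$\Pr(R\ge0.6k)\le2^{k/400}\big(\exp(-k/200)+2^{-k^3/400}\big).$$

For large $k$, this contradicts Inequality 8. $\square$

## 5 Classes of Uniform Interaction

Table 1 summarizes the worst-case cost of making a fully decomposable interaction uniform. None of the bounds depends on $n$.

| Chains with $w$ states given for every ordering | Uniform model required | States |
| --- | --- | --- |
| Signed, probabilistic, or deterministic | Signed, exact | At most $w^{3.17}$ |
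| Deterministic | Probabilistic, error $1/3$ | $2^{\Theta(w)}$ |
| Deterministic | Commutative monoid, exact | $2^{\Theta(w)}$ |

Table 1: The cost of passing from ordering-dependent chains to one model.

The function of Theorem 3(b) shows the contrast in a single example. It has an exact uniform signed chain with polynomially many states. Every uniform probabilistic approximation to it needs $2^{\Omega(n^{1/3})}$ states. Thus a definition of causal independence through a commutative and associative operation on few values omits some interactions that decompose efficiently in every order.

## 6 Uniform Chains and Assessment

Although the hypothesis of Theorem 1 concerns every ordering, only one chain needs to be assessed. Let $d$ be the largest number of states of any variable.

**Theorem 4** *Suppose that Inequality 2 holds. Given a $w$-state chain for one ordering, a randomized algorithm finds, with probability at least $2/3$, a uniform signed chain with at most $16w^{2\theta}$ states. It uses a number of arithmetic operations polynomial in $n$, $d$, and $w$.*

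**Proof:** The given chain evaluates $T$ efficiently on any input that is a tensor product of vectors. We first describe a symbolic computation, and then substitute numbers.

Introduce $w$ more copies $\ell^{(1)},\ldots,\ell^{(w)}$ of the distinguished states, each with fresh indeterminates. Represent the row of an input to $Z$ by its $w$ values at these copies on $\bar Z$. This representation is injective. The rows form a space of dimension at most $w$, and each fresh copy lowers the dimension of a nonzero kernel, because a nonzero row gives a nonzero polynomial in the fresh indeterminates.

To compute $N_Z$, maintain a list of candidates, initially $\{1\}$, and repeatedly remove the smallest. If its row is independent of those already kept, keep it, and add as candidates the monomials supported in $Z$ that extend it by one symbol. By Lemma 1(b), this procedure finds $N_Z$ with at most $1+wnd$ rank tests.

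Choose $A$ at random. By Lemma 1(a) and (b), the sets $B_A$ and $B_{\bar A}$ are closed under divisors. We can therefore enumerate them by starting from $1$ and extending by one symbol at a time. We stop if their total size exceeds $8w^\theta$. By Lemma 2, this happens with probability at most $1/4$. Otherwise, the product of their sizes is at most $16w^{2\theta}$. The coefficients of the reductions and of $\Gamma^{-1}$ are then found by solving linear systems of size at most $w$.

For each $A$, this computation relies on polynomially many nonzero minors, each a polynomial of degree at most $nw$. Replace all indeterminates at the outset with independent random integers from a sufficiently large polynomial range. By the Schwartz–Zippel lemma, all these minors remain nonzero with probability at least $11/12$. Minors that vanish identically remain zero. In that event, the numerical computation is a specialization of the symbolic one, and it returns an exact uniform chain. $\square$

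## 7 Uniform Chains and Inference

Variable elimination uses only sums and products, so it applies to signed potentials. A uniform signed chain can therefore be inserted into a belief network in whatever order suits the topology or the query. It can also be reordered without recomputing any potential.

Theorem 1 also supplies a single combination function $f^*$, as in class 5 of Heckerman and Breese. Let the contribution of cause $i$ be the matrix $M_i(c_i)$, let the identity element be $I$, and let $f^*$ be matrix multiplication. Combine the contributions along any binary tree, with the leaves in any order, and map the result $X$ to $u_eXv$. The answer is $p(e\mid c)$.

This $f^*$ is associative. We may instead take the commutative function $f^*(X,Y)=\frac12(XY+YX)$. A tree then produces an average of products in various orders, and every one of them gives the same answer. Either function is bilinear, so it is one fixed signed potential on three variables with at most $w^{4\theta}$ states each.

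Feldman et al. (2010) obtained a passage from chains to arbitrary trees for deterministic streaming algorithms. Their algorithms are assumed to work in every order at the outset. Theorem 1 derives that property for signed chains, and Theorem 3 shows that deriving it for deterministic chains can have exponential cost.

## 8 Conclusions

An interaction that decomposes in every order has a single decomposition, of polynomial size, that works in all orders. This decomposition uses signed potentials and can be computed from one assessed chain. If the potentials must be probabilities, the worst-case cost for deterministic interactions is $2^{\Theta(w)}$, and a commutative and associative operation attains it.

We have not determined the best exponent in Theorem 1. Our polynomial-size combination function can be made either associative or commutative. We have not shown that it can be made both, which is the comparison with commuting matrices studied by Ramya and Tengse (2022).
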